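# Finite-Sample Discriminacy of the Averaged Quasi-Range Contrast and Polynomial-Time Direct Search for a Class of Bounded Sources

Claude

*Autonomous unpublished manuscript*

**Abstract**

The exact range contrast of independent component analysis (ICA) has no mixing local minima, but the sample range approximates the exact range in all directions only after exponentially many observations. This paper analyzes the contrast used in practice, in which ranges are replaced by averaged quasi-ranges, at sample sizes polynomial in the number of sources. The sources have symmetric densities with bounded support and power-law edges. They are independent, except on a fraction of the observations where they have low amplitude and may be strongly correlated. Discriminacy turns out to be governed by the inequality $\Lambda''(0)\,a^2\Lambda''(a)<\Lambda'(a)^2$, where $\Lambda$ is the cumulant generating function of a source. If it holds with a margin, as it does for every symmetric beta law, then with high probability every local minimum at an inverse-polynomial resolution is nearly separating. Spherical mesh adaptive direct search, equipped with a model-based search step, then separates the sources in polynomially many contrast evaluations in expectation. If the inequality is strictly reversed anywhere, then for infinitely many numbers $n$ of sources, mixing local minima occur at sample sizes of at least $e^{c\sqrt n}$.

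**Keywords:** bounded sources, direct search, discriminacy, order statistics, range-based contrast

## 1 Introduction

In blind source separation, one observes $T$ samples of an unknown linear mixture of $n$ signals and looks for a matrix that undoes the mixing. For bounded signals, Pham (2000) proposed to minimize the sum of the log-ranges of the outputs minus the log-determinant of the unmixing matrix. Pham and Vrins (2006) proved that this contrast is *discriminant* for independent sources: each local minimum separates them. In practice the range is replaced by the average of the $h$ outermost quasi-ranges, with $h$ of order $T^{0.65}$ (Vrins et al., 2007).

Selvan et al. (2013) minimized this sample contrast without an orthogonality constraint, so as to accommodate correlated sources. Their spherical version, SMADS, of mesh adaptive direct search (Audet and Dennis, 2006) comes with a Clarke stationarity analysis. They appeal to discriminacy to explain why it recovers the sources.

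Two gaps stand between that explanation and a theorem. First, a Clarke stationary point need not be a local minimum. Second, discriminacy has been proved for the exact range, which the data do not reveal. The sum of $n$ independent uniform variables on $[-1,1]$ has range $2n$, whereas its sample range is $O(\sqrt{n\log T})$. When $T$ is polynomial in $n$, the algorithm therefore minimizes a very different function from the one analyzed by Pham and Vrins.

Related work does not close these gaps. Bounded component analysis identifies dependent sources through *global* optima of geometric criteria (Cruces, 2010; Erdogan, 2013; Tatli and Erdogan, 2021). Benign landscapes and polynomial-time algorithms are known for cumulant-based ICA of independent sources (Delfosse and Loubaton, 1995; Frieze et al., 1996; Arora et al., 2012; Ge et al., 2015). The recent finite-sample theory of Wasserstein contrasts does not cover local solutions (Laplante et al., 2026). Recent direct-search methods reach local minima (Audet et al., 2024) or approximate Goldstein stationary points (Palmieri et al., 2026), but this does not tell us whether such points separate.

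In this paper we close both gaps for a class of sources, and show that the condition defining the class is essentially necessary. For a symmetric law with power-law edges and cumulant generating function $\Lambda$, put
$$\Gamma(a):=\frac{\Lambda''(0)\,a^2\Lambda''(a)}{\Lambda'(a)^2}.$$
Suppose that $\Gamma<1$ with a margin, and that dependence is confined to low-amplitude observations. Then polynomially many samples make the contrast discriminant at an inverse-polynomial resolution (Theorem 1), and an instance of SMADS separates the sources at polynomial cost (Theorem 2). If $\Gamma>1$ somewhere, the conclusion of Theorem 1 is false (Theorem 3). To our knowledge, these are the first results on the global landscape of the averaged quasi-range contrast at polynomial sample size.

The main new ingredient is an explicit direction of negative curvature. We perturb one suitably chosen extreme entry of the mixing–unmixing product, and subtract multiples of its row from the other rows. The second variation is then at most a positive multiple of $\Gamma-1$, up to errors that we control by the saddlepoint method (Daniels, 1954).

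Section 2 fixes notation and Section 3 states the results. Section 4 studies the norm estimated by the averaged quasi-range. Sections 5 and 6 treat the landscape and the algorithm. Section 7 examines the hypotheses, and Section 8 concludes.

## 2 Notation and Definitions

Throughout, $n\ge2$, $(e_k)$ is the canonical basis, and $\|\cdot\|$ is the Euclidean or Frobenius norm. We write $1\pm\delta$ for a number in $[1-\delta,1+\delta]$, and $b(a):=\min(1,|a|)$.

**Definition 1 (regular and admissible laws).** A law on $(-1,1)$ is *regular* if its density is $(1-u^2)^\gamma g(|u|)$, where $\gamma>-1$ and $g$ is positive and $C^2$ on $[0,1]$. For such a law, let
$$\Lambda(a):=\log\mathbb E e^{au},\quad \sigma^2:=\Lambda''(0),\quad \mu(a):=\frac{\Lambda'(a)}a,\quad \nu(a):=\Lambda''(a),$$
so that $\Gamma=\sigma^2\nu/\mu^2$. The law is *admissible* if $\Gamma(a)\le1-c\,b(a)^2$ for some $c>0$ and all real $a$.

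Admissibility amounts to negative kurtosis together with $\Gamma<1$ on $(0,\infty]$. The uniform, triangular and arcsine laws are admissible (Section 7.1).

**Definition 2 (source model).** Fix a finite family $\mathcal L$ of regular laws and $\pi_0\in(0,1]$. Let $u\in\mathbb R^n$ have independent entries with laws in $\mathcal L$. Let $\tilde u$ be any random vector such that
$$\|w^\top\tilde u\|_{L^q}\le c_0\|w^\top\epsilon\|_{L^q}\qquad(w\in\mathbb R^n,\ q\ge2).\tag{1}$$
Here $\epsilon$ is a vector of independent random signs, and $c_0\in(0,1)$ is a constant depending only on $\mathcal L$, fixed in Lemma 4. The source vector $s$ has the law of $u$ with probability $\pi_0$, and that of $\tilde u$ otherwise. The columns of $M\in\mathbb R^{n\times T}$ are independent copies of $As$, where $A$ is invertible.

Independent sources correspond to $\pi_0=1$. The model also allows $\tilde u_{2j-1}=\tilde u_{2j}=c_0\epsilon_j/2$, in which case paired sources have correlation close to one when $\pi_0$ is small.

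Fix $\theta\in(0,1/2)$ and an integer $h$ with $T^\theta\le h\le T^{1-\theta}$. With $y_{(1)}\le\dots\le y_{(T)}$ the ordered entries of $x^\top M$, the averaged quasi-range and the contrast of $X=[x^{(1)}\cdots x^{(n)}]$ are
$$R(x):=\frac1h\sum_{r=1}^h\big(y_{(T-r+1)}-y_{(r)}\big),\qquad f(X):=\sum_{j=1}^n\log R(x^{(j)})-\log|\det X|.$$
This is the contrast (22) of Selvan et al. (2013). It is invariant under scaling of the columns.

**Definition 3 (separation error and relative neighbors).** The error $\operatorname{err}(X)$ is the infimum of $\max_{i,l}|(DX^\top A-\Pi)_{il}|$ over diagonal matrices $D$ and permutation matrices $\Pi$. For $F\in\mathbb R^{n\times n}$, let $X[F]:=\hat X(I+F)^\top$, where $\hat X$ is $X$ with its columns scaled to satisfy $R=2$.

Thus $X[F]$ adds to each normalized output a combination of the outputs, and it can be computed without knowing $A$. The letters $c,C$, and the constants in $O(\cdot)$ and $\asymp$, are positive and depend only on $\mathcal L$, $\pi_0$ and $\theta$. Their values may change from line to line.

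## 3 Discriminacy and the Separation Algorithm

**Theorem 1.** *Suppose that the laws in $\mathcal L$ are admissible. There are $c,C>0$ such that, if $0<\varepsilon\le n^{-C}$ and $T\ge\varepsilon^{-C}$, the following holds with probability at least $1-\exp(-T^c)$. Every invertible $X$ with $\operatorname{err}(X)>\varepsilon$ satisfies*
$$\min_{\|F\|\le\varepsilon}f(X[F])\le f(X)-\varepsilon^3 .$$

In particular, a matrix that minimizes $f$ among its relative $\varepsilon$-neighbors has error at most $\varepsilon$. Local minima at finer scales are not excluded.

Recall that SMADS represents each column of $X$ by a mesh point on the surface of $[-1,1]^n$. An iteration begins with an arbitrary search over finitely many points of the finest mesh generated so far. If the search fails, a poll step follows. Algorithm 1 specifies the search. Quadratic models were used in the search step of MADS by Conn and Le Digabel (2013), and smoothing was used to remove shallow empirical minima by Jin et al. (2018).

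Put $\omega:=\varepsilon^{10}$, and let $\Omega_1,\Omega_2,\Omega_3$ be independent and uniform on $[-\omega,\omega]^{n\times n}$. For a function $G$, define
$$\bar G(F):=\mathbb E\,G(F+\Omega_1+\Omega_2+\Omega_3).$$
A first partial derivative of $\bar G$ is the expectation of a central difference quotient of $G$ with half-step $\omega$, taken after setting the corresponding entry of $\Omega_1$ to zero. Second partial derivatives are obtained by treating $\Omega_2$ in the same way.

> **Algorithm 1: search step at the iterate $X$**
>
> Each $X[F]$ is scaled and rounded to the mesh before $f$ is evaluated.
>
> 1. Set $F:=0$.
> 2. While $\|F\|\le\varepsilon^4$, and at most $\lceil\varepsilon^{-48}\rceil$ times:
>    - Estimate each first and second partial derivative of the smoothing of $f(X[\cdot])$ at $F$ by averaging $\lceil\varepsilon^{-80}\rceil$ independent difference quotients.
>    - Add $\varepsilon\|\cdot\|^2$ to the resulting quadratic model. Replace $F$ by a minimizer of the sum over the ball of radius $\varepsilon^{23}$ about $F$.
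> 3. Evaluate $f(X[F])$. Accept the best point evaluated if it improves on $X$.

**Theorem 2.** *Assume the hypotheses of Theorem 1, with $C$ large enough, and let $\kappa$ be an upper bound on the condition number of $A$. Run SMADS from $X_0=I$ with initial mesh size at most $\varepsilon^{C}(n\kappa)^{-Cn}$, the search step of Algorithm 1, and any poll frames of at most $2n^2$ points. Each iteration uses at most $\varepsilon^{-C}$ evaluations of $f$. With probability at least $1-\exp(-T^c)$ over the data,*
$$\mathbb E\,\#\{k\ge0:\operatorname{err}(X_k)>\varepsilon\}\le\varepsilon^{-11}\log(2\kappa),$$
*where the expectation is over the randomness of the algorithm.*

The exponents are not optimized. The next result shows that the condition on $\Gamma$ is sharp, apart from borderline cases.

**Theorem 3.** *Let the sources be independent, with a common regular law such that $\Gamma(a)>1$ for some $a>0$. Let $h=h(T)$ satisfy $\log h/\log T\to\theta_0\in(0,1)$. For infinitely many $n$, there is $T\ge e^{c\sqrt n}$ such that, with probability at least $1-\exp(-T^c)$, some $X$ satisfies*
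$$\operatorname{err}(X)\ge1/3\qquad\text{and}\qquad f(X[F])\ge f(X)\quad\text{for all }\|F\|\le n^{-3}.$$

## 4 Analysis of the Tail Norm

In this section the laws need only be regular, unless stated otherwise. Put $\alpha:=h/(\pi_0T)$, which we assume to be below a small constant. For $w\ne0$, let $S:=w^\top u$, and define $t=t(w)>0$ by $\mathbb P(S\ge t)=\alpha$. The *tail norm* is the expected shortfall (Rockafellar and Uryasev, 2000)
$$N(w):=\mathbb E[S\mid S\ge t]=\min_{t'}\big\{t'+\alpha^{-1}\mathbb E(S-t')_+\big\},\tag{2}$$
where the minimum is attained at $t'=t$.

The norm $N$ is invariant under sign changes of the coordinates, hence nondecreasing in each $|w_l|$. Both $N$ and $t$ are $1$-Lipschitz for $\|\cdot\|_1$, and $t\le N\le\|w\|_1$. Any two entries of $u$ both exceed $1-C\alpha^c$ with probability at least $\alpha$. Therefore
$$N(w)\ge(1-C\alpha^c)(|w_k|+|w_l|)\qquad(k\ne l),\tag{3}$$
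and in particular $N(w)\ge\|w\|_\infty/2$.

For an invertible $W$ with rows $w_i^\top$, let
$$\Phi(W):=\sum_i\log N(w_i)-\log|\det W|.$$
Call $W$ *normalized* if $N(w_i)=1$ for all $i$, and in that case put $G_W(F):=\Phi((I+F)W)-\Phi(W)$. On the ball $\|F\|\le1/(2\sqrt n)$, the norm of the $i$th row of $(I+F)W$ is a convex $\sqrt n$-Lipschitz function of the $i$th row of $F$, with values in $[1/2,3/2]$. Hence, on this ball,
$$G_W\text{ is }Cn\text{-Lipschitz, and }G_W+Cn\|\cdot\|^2\text{ is convex.}\tag{4}$$

### 4.1 Sampling error

**Lemma 4.** *Let $c_0$ be small enough and $T\ge n^C$. Put $\zeta:=h^{-1/4}+\alpha$. With probability at least $1-\exp(-T^c)$,*
$$R(x)=2N(A^\top x)\,(1+O(n\zeta))\quad\text{for all }x.$$
*On this event, if $X$ is invertible, $W$ is the normalization of $X^\top A$, and $\|F\|\le1/(4\sqrt n)$, then*
$$|f(X[F])-f(X)-G_W(F)|\le Cn^2\zeta.\tag{5}$$

*Proof.* Let $S_0:=w^\top\epsilon$ and $\ell:=\log(1/\alpha)$. Jensen's inequality and the contraction principle give $c\|S_0\|_{L^q}\le\|S\|_{L^q}\le\|S_0\|_{L^q}$. Bonami's inequality (1970) states that
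$$\|S_0\|_{L^{q'}}\le\sqrt{(q'-1)/(q-1)}\;\|S_0\|_{L^q}\qquad(q'\ge q>1).$$
The Paley–Zygmund inequality for $|S|^q$ thus yields $\mathbb P(S\ge\|S\|_{L^q}/2)\ge e^{-Cq}$ for $q\geq 2$. Taking $q=\ell/C$ and using Bonami's inequality again, we get $t\ge c\|S_0\|_{L^{2\ell}}$. If $c_0\le c/e$, then (1) and Markov's inequality give $\mathbb P(w^\top\tilde u\ge t)\le\alpha^2$.

Fix $w$ with $\|w\|_1=1$, so that $|w^\top s|\le1$. Let $h'$ count the observations with $w^\top s>t$, and let $\Sigma$ be the sum of $(w^\top s-t)_+$ over all observations. Their means are $h(1+O(\alpha))$ and $h(N(w)-t+O(\alpha))$. By Bernstein's inequality, both are within $h^{3/4}$ of their means with probability at least $1-4e^{-c\sqrt h}$.

The sum of the $h$ largest values of $w^\top s-t$ differs from $\Sigma$ by at most $2|h-h'|$. So the mean of the $h$ largest values of $w^\top s$ is $N(w)+O(\zeta)$. This mean is $1$-Lipschitz for $\|\cdot\|_1$. A union bound over an $h^{-1/4}$-net of size $(3h^{1/4})^n$ makes the estimate uniform. Applying it to $\pm w$ and using $\|w\|_1\le2nN(w)$ proves the first claim.

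Consequently $f(X)-\Phi(X^\top A)$ is constant up to $O(n^2\zeta)$. Moreover, $\hat X^\top A=DW$ with $D=I+O(n\zeta)$ diagonal, and $(I+F)DW=D(I+D^{-1}FD)W$. Now (5) follows from (4). ∎

### 4.2 Derivatives of the tail norm

For one source, let $\mathbb E_a$ denote expectation under the law tilted by $e^{au-\Lambda(a)}$, and let $K(a):=a\Lambda'(a)-\Lambda(a)$.

**Lemma 5.** *The following hold uniformly in real $a$ and $\xi$, with $b=b(a)$.*

1. *We have $\mu(a)\asymp1-|\Lambda'(a)|\asymp(1+|a|)^{-1}$ and $\nu(a)\asymp(1+|a|)^{-2}$. Also, $\mathbb E_a(u-\Lambda'(a))^4\le C\nu(a)^2$ and $K(a)\asymp\log(1+a^2)$.*
2. *$|\mathbb E_ae^{\mathrm i\xi au}|\le(1+b^2\xi^2)^{-c}$.*
3. *If $b|\xi|\le c$ and $z=a(1+\mathrm i\xi)$, then $\mu(z)/\mu(a)$ and $\nu(z)/\nu(a)$ are $1+O(b^2|\xi|(1+|\xi|))$.*
4. *If the law is admissible, then $\nu\le\mu\le\sigma^2$ and $1-\mu(a)/\sigma^2\asymp b^2$.*

*Proof.* Take $a\ge0$. The density of $1-u$ is $y^\gamma\tilde g(y)$, where $\tilde g(y):=(2-y)^\gamma g(|1-y|)$. Under the tilt, $(1+a)(1-u)$ has a density $r_a(y)$ proportional to
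$$e^{-ay/(1+a)}\,y^\gamma\,\tilde g\big(y/(1+a)\big).$$
The map $a\mapsto r_a$ is continuous from $[0,\infty]$ to $L^1(e^{y/2}dy)$, where $r_\infty$ is the gamma density of shape $\gamma+1$. By compactness, the means and variances are of order one and the fourth moments are bounded. Together with $(a\mu)'=\nu$ and $K'=a\nu$, this gives claim 1.

Compactness also gives $|\hat r_a(\xi)|\le1-c\min(1,\xi^2)$. The densities have only power singularities at their endpoints, with bounded coefficients, and $|r_a'|\le Cr_a$ at distance at least $1/2$ from the endpoints. Hence $\|r_a(\cdot+y)-r_a\|_{L^1}\le C|y|^c$, and so $|\hat r_a(\xi)|\le C|\xi|^{-c}$. These two bounds on $\hat r_a$ imply claim 2.

The uniform exponential moment makes $\Lambda$ holomorphic on $|z-a|\le c(1+a)$, with $|\Lambda^{(k)}(z)|\le C(1+a)^{-k}$ for $k=2,3$. This gives claim 3 when $a$ is bounded away from zero. Near zero, $\mu$ and $\nu$ are holomorphic functions of $z^2$, and $|z^2-a^2|\le2a^2|\xi|(1+|\xi|)$.

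Finally, the derivative of $1/\Lambda'(a)-1/(\sigma^2a)$ is $(1-\Gamma(a))/(\sigma^2a^2)$. For an admissible law, it follows that
$$\frac{\sigma^2}{\mu(a)}-1=a\int_0^a\frac{1-\Gamma(y)}{y^2}\,dy\ge cb^2 .$$
The upper bound on $1-\mu/\sigma^2$ follows from Taylor's formula, and $\nu=\Gamma\mu^2/\sigma^2\le\mu$. ∎

For $w\ne0$, let $\lambda>0$ be the unique solution of $\sum_lw_l\Lambda_l'(\lambda w_l)=t(w)$, where the index $l$ refers to the law of $u_l$. Write $a_l:=\lambda w_l$, $\mu_l:=\mu_l(a_l)$, $\nu_l:=\nu_l(a_l)$, and
$$Z:=\sum_lw_l^2\mu_l=\frac t\lambda,\qquad B:=\sum_la_l^2\nu_l\asymp\sum_lb(a_l)^2,\qquad b_*:=\max_lb(a_l).$$
The factor $b_*^2$ in the error below is essential, because the margin $1-\Gamma$ is only of that order when $w$ is spread over many sources.

**Lemma 6.** *For every $w\ne0$,*
$$0\le\log(1/\alpha)-\sum_lK_l(a_l)\le C(1+\sqrt B).\tag{6}$$
*If $B$ exceeds a sufficiently large constant, then $N$ is $C^2$ near $w$ and, with $\delta:=Cb_*^2/\sqrt B$,*
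$$\frac{\partial_lN}N=(1\pm\delta)\frac{w_l\mu_l}Z,\qquad\frac{\partial_v^2N}N=\frac{1\pm\delta}Z\,\min_{y\in\mathbb R}\sum_l\nu_l(v_l-yw_l)^2\quad(v\in\mathbb R^n).\tag{7}$$

*Proof.* Tilt each $u_l$ by $a_l$, and denote the resulting expectation by $\mathbb E_a$. The variable $U:=\lambda(S-t)$ then has mean zero, variance $B$, and fourth moment $O(B^2)$. It therefore lies in $[0,C\sqrt B]$ with probability at least $c$. Since $\alpha=e^{-\sum K_l(a_l)}\mathbb E_a[e^{-U}1_{U\ge0}]$, we obtain (6).

When $B$ is large, $w$ has many nonzero entries. The characteristic functions of the sources decay like a power, so Fourier inversion shows that $\mathbb E(w^\top u-t')_+$ is $C^2$ in $(w,t')$. Let $Q>0$ be the density of $S$ at $t$, divided by $\alpha$. Differentiating (2) gives the known formulas (Bertsimas et al., 2004)
$$\partial_lN=\alpha^{-1}\mathbb E[u_l1_{S\ge t}],\qquad\partial_v^2N=Q\operatorname{Var}(v^\top u\mid S=t).$$
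Let $\chi_l\ge0$ be the Stein kernel of $u_l$, characterized by $\mathbb E[u_l\psi(u_l)]=\mathbb E[\chi_l(u_l)\psi'(u_l)]$ (Stein, 1986). Then
$$\partial_lN=Qw_l\,\mathbb E[\chi_l(u_l)\mid S=t],\qquad \mathbb E[\chi_l(u_l)e^{zu_l}]=\mu_l(z)\,\mathbb Ee^{zu_l}.$$

Adding a multiple of $w$ to $v$ does not change the conditional variance. We may thus assume that $\sum\nu_lv_la_l=0$ and $\sum\nu_lv_l^2=1$. Put $V:=\sum v_l(u_l-\Lambda_l'(a_l))$ and $\varphi(\xi):=\mathbb E_ae^{\mathrm i\xi U}$. Tilting does not change the conditional law given $S=t$. Hence, for $H\in\{\chi_l(u_l),V,V^2\}$,
$$\mathbb E[H\mid S=t]=\int\mathbb E_a[He^{\mathrm i\xi U}]\,d\xi\Big/\int\varphi(\xi)\,d\xi.\tag{8}$$

*Small frequencies.* Let $|\xi|\le c/b_*$, and put $z_l:=a_l(1+\mathrm i\xi)$ and $e(\xi):=b_*^2|\xi|(1+|\xi|)$. By Lemma 5(3),
$$\log\varphi=-\tfrac12B\xi^2(1+O(e(\xi))),$$
so $|\varphi|\le\exp(-B\xi^2/4)$ for small $c$. The normalization of $v$ and the Cauchy–Schwarz inequality give
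$$m(\xi):=\sum_lv_l\big(\Lambda_l'(z_l)-\Lambda_l'(a_l)\big)=O\big(\sqrt B\,|\xi|\,e(\xi)\big).$$
The three integrands in the numerator of (8) are
$$\varphi\,\mu_l(1+O(e(\xi))),\qquad\varphi\, m,\qquad\varphi\,(1+O(e(\xi))+m^2).$$
The error terms are controlled by $\int\exp(-B\xi^2/4)(1+B\xi^2)e(\xi)\,d\xi\le Cb_*^2/B$.

*Large frequencies.* Put $k:=B/b_*^2$. By Lemma 5(2) and concavity of the logarithm, the product of the moduli of all but two factors of $\varphi$ is at most $\Psi(\xi):=(1+b_*^2\xi^2)^{-ck}$. Also,
$$|\mathbb E_a[(u_l-\Lambda_l'(a_l))e^{\mathrm i\xi a_lu_l}]|\le|\xi a_l|\nu_l.$$
The first integrand is therefore at most $\mu_l\Psi$ in modulus. Expanding $V$ and $V^2$ bounds the other two, as well as $\varphi$, by $C(1+B\xi^2)\Psi$. Finally,
$$\int_{|\xi|>c/b_*}(1+B\xi^2)\Psi\,d\xi\le Cb_*^{-1}e^{-ck}\le Cb_*^2/B .$$

The denominator of (8) is thus $\sqrt{2\pi/B}\,(1+O(\delta))$, and the three conditional expectations are $\mu_l(1+O(\delta))$, $O(\delta)$ and $1+O(\delta)$. Euler's identity gives $N=QZ(1+O(\delta))$, and (7) follows. ∎

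We now distinguish two regimes according to the *defect* $d(w):=\|w\|_1-t(w)$.

**Lemma 7.** *Fix a large constant $B_0$. Let $0<\tau\le1/n$ and $\alpha\le\tau^{C'}$, where $C'$ is large enough in terms of $B_0$. Wherever $1/2\le N(w)\le2$ and $d(w)\ge\tau$, we have*
$$B\ge B_0,\qquad c/n\le\lambda\le Cn/\tau,\qquad c\lambda^{-2}\le Z\le2/\lambda,$$
*and $\lambda$ is locally $C\lambda^2$-Lipschitz for $\|\cdot\|_1$.*

*Proof.* Lemma 5(1) gives $d(w)=\sum|w_l|(1-|\Lambda_l'(a_l)|)\le Cn/\lambda$. This bounds $\lambda$ from above, so $|a_l|\le\tau^{-C}$ and $\sum K_l(a_l)\le CB\log(1/\tau)$. By (6), $\log(1/\alpha)\le C(1+B)\log(1/\tau)$, which forces $B\ge B_0$.

The other bounds follow from $B\le Cn\lambda^2$, $B\le C\lambda^2Z$ and $t\le2$. The equation defining $\lambda$ is $C$-Lipschitz in $w$ and has $\lambda$-derivative $B/\lambda^2$. This gives the last claim. ∎

**Lemma 8.** *Suppose that $d(w)\le|w_k|/4$ along a segment parallel to $e_k$. Then $N$ is $C^{1,1}$ along the segment, and $\partial_k^2N\le C\,d(w)/w_k^2$ almost everywhere on it.*

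*Proof.* Assume $w_k>0$. Write $S-t=Q-w_k(1-u_k)$, where $Q\le d:=d(w)$ is independent of $u_k$. For $a$ near $w_k$, put
$$\psi(a):=\mathbb E(Q-a(1-u_k))_+=\mathbb E\int_0^d(Q-z)_+\,z^\gamma\,a^{-\gamma-1}\tilde g(z/a)\,dz .$$
Taking $t'=t+y$ in (2) gives $N(w+ye_k)\le t+y+\psi(w_k+y)/\alpha$, with equality at $y=0$. Since $\tilde g$ is positive and $C^2$ on $[0,1/2]$,
$$\psi''(w_k)\le C\psi(w_k)/w_k^2\le C\alpha d/w_k^2.$$
At every point of the segment, the convex function $N$ is thus touched from above by a $C^2$ function with the stated curvature. ∎

## 5 Analysis of the Landscape

In this section the laws are admissible. For a normalized $W$, let $Y:=W^{-\top}$, with rows $y_i^\top$.

**Definition 4 (approximate stationarity).** A normalized $W$ is *$\eta$-stationary* if $y_i^\top v\le(1+\eta)N(v)$ for all $i$ and $v$.

For $\eta=0$ this is Clarke stationarity of $\Phi$, and it says that the rows form an Auerbach basis of $N$. The next lemma is the usual exchange argument for such bases; see Awerbuch and Kleinberg (2008).

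**Lemma 9.** *Let $\eta\le1$ and $r\le1/(2\sqrt n)$. If $W$ is not $\eta$-stationary, then $G_W(F)\le-r\eta/(4\sqrt n)$ for some $F$ with $\|F\|\le r$.*

*Proof.* Let $\beta>1+\eta$ be the maximum of $y_i^\top v$ over all $i$ and all $v$ with $N(v)=1$. For a maximizing pair, replace $w_i$ by $(1-z)w_i+zv$, where $z:=r/(\beta\sqrt n)$. Since $v=\sum_j(y_j^\top v)w_j$, this change has $\|F\|\le r$. The norm of the row does not increase, and the determinant is multiplied by $1+z(\beta-1)\ge1+r\eta/(2\sqrt n)$. ∎

**Proposition 10.** *There is $\rho=n^{-C}$ with the following property. If $\alpha,\eta\le\rho$ and $W$ is $\eta$-stationary, then at least one of the following holds.*

1. *After scaling its rows, $W$ is entrywise within $C(\eta+\alpha^c)$ of a permutation matrix.*
2. *There is $F_0$ with $\|F_0\|=1$ such that $\partial_{F_0}^2G_W\le-\rho$ along every line in direction $F_0$ within the ball $\|F\|\le\rho$.*

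*Proof.* Choose large constants $B_0$, $C_1$, $C_2$, in this order, and put
$$\tau_1:=n^{-C_1},\qquad\tau:=\tau_1^{11},\qquad\eta_0:=\tau^{C_2}.$$
Take $\rho$ so small that $\eta,\alpha^c\le\eta_0$ and Lemma 7 applies with $\tau/2$. Call a quantity *moderate* if it lies in $[\tau^C,\tau^{-C}]$, and *negligible* if it is $O(\tau^{-C}\sqrt{\eta_0})$, with $C$ independent of $C_2$. We denote negligible quantities by $\diamond$. For large $C_2$, they are much smaller than all the moderate quantities below.

By (3) and stationarity, $|W_{il}|\le2$ and $|Y_{il}|\le1+\eta\le2$. The matrix $P_{il}:=W_{il}Y_{il}$ has all its row and column sums equal to one.

**Step 1: first and second variations.** Let $\|w'-w_i\|_1\le\eta_0$. The function $(1+\eta)N(\cdot)-y_i^\top(\cdot)$ is nonnegative, and it is $O(\eta_0)$ at $w'$. Suppose that $\|v\|\le\tau^{-C}$ and that $\partial_v^2N\le\tau^{-C}$ within negligible distance of $w_i$. Taylor's inequality at $w'\pm\sqrt{\eta_0}\,v$ then gives
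$$\partial_vN(w')=y_i^\top v+\diamond.\tag{9}$$

Now let $E$ have rows $E_j^\top$ of norm at most $\tau^{-C}$. Suppose that $\partial_{E_j}^2N\le H_j+\diamond$ within negligible distance of $w_j$, where $0\le H_j\le\tau^{-C}$. The second derivative of $-\log|\det|$ at $W'$ is $\operatorname{tr}((EW'^{-1})^2)$. By (9), the diagonal terms of this trace cancel the terms $-(\partial_{E_j}N/N)^2$ up to $\diamond$. Hence
$$\partial_E^2\Phi(W')\le\sum_jH_j+\sum_{j\ne j'}(y_{j'}^\top E_j)(y_j^\top E_{j'})+\diamond\tag{10}$$
whenever each row of $W'$ is within $\ell_1$-distance $\eta_0$ of the corresponding row of $W$.

This covers $W'=(I+F)W$ for $\|F\|\le\eta_0/(2n^2)$. To prove alternative 2, it therefore suffices to make the right side of (10) at most minus a moderate number, and to take $F_0$ proportional to $EW^{-1}$.

**Step 2: hard and soft rows.** Call row $i$ *hard* if $d(w_i)<\tau$, and *soft* otherwise. A hard row has $\|w_i\|_1\le1+\tau$. The nonnegative numbers $(1+\eta)|W_{il}|-P_{il}$ then sum to at most $2\tau$, so
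$$\big|P_{il}-|W_{il}|\big|\le2\tau.\tag{11}$$

For a soft row, attach the index $i$ to the quantities of Section 4.2. By Lemmas 5 and 7, $\lambda_i$, $Z_i$, $\mu_{il}$ and $\nu_{il}$ are moderate, and they change negligibly when $w_i$ does. By (7) and (9),
$$P_{il}=(1\pm\delta_i)\,p_{il}+\diamond,\qquad p_{il}:=W_{il}^2\mu_{il}/Z_i.\tag{12}$$
Here $\sum_lp_{il}=1$, and $p_{il}\ge cW_{il}^2\lambda_i/(1+\lambda_i)$. For rows of either kind, we conclude that
$$P_{il}\ge cW_{il}^2/n-2\tau.\tag{13}$$

**Step 3: rows close to a source are very close to it.** Call row $i$ *pure at $k$* if $\sum_{l\ne k}|W_{il}|\le\tau_1$. In that case $|W_{ik}|\ge1/2$ and $\sum_{j\ne i}P_{jk}=1-P_{ik}\le2\tau_1$. By (13), $\sum_{j\ne i}W_{jk}^2\le Cn\tau_1$. In particular, no other row is pure at $k$.

For $l\ne k$, the identity $Y^\top W=I$ gives $Y_{il}W_{ik}=-\sum_{j\ne i}Y_{jl}W_{jk}$. Hence $|Y_{il}|\le Cn\sqrt{\tau_1}\le1/(2n)$. With $m:=\max_{l\ne k}|W_{il}|$, we obtain
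$$1=y_i^\top w_i\le(1+\eta)|W_{ik}|+m/2,\qquad 1=N(w_i)\ge(1-C\alpha^c)(|W_{ik}|+m).$$
It follows that $m\le C(\eta+\alpha^c)$. Thus $P_{il}=\diamond$ for $l\ne k$, and $P_{ik}=1+\diamond$. If all rows are pure, alternative 1 holds.

**Step 4: a hard row that is not pure.** Let $i$ be such a row, and let $k$ maximize $|W_{ik}|$. Then $|W_{ik}|\ge1/n$, and (11) gives $|Y_{ik}|\ge1/2$ and $1-P_{ik}\ge\tau_1/2$. Some $j\ne i$ therefore has $P_{jk}\ge\tau_1/(2n)$, whence $|W_{jk}|,|Y_{jk}|\ge\tau_1^2$.

Near $w_i$, Lemma 8 gives $\partial_k^2N\le Cn^2\tau$. Near $w_j$, we have $\partial_k^2N\le C\tau_1^{-4}$. This follows from Lemma 8 if row $j$ is hard, and from (7) and $\nu_{jk}/Z_j\le W_{jk}^{-2}$ if it is soft.

Take $E_i=e_k$, $E_j=\pm\tau_1^7e_k$, and the other rows zero. With the appropriate sign, the right side of (10) is at most
$$Cn^2\tau+C\tau_1^{10}-\tau_1^9+\diamond\le-\tau_1^9/2 .$$

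**Step 5: the extreme entry.** In the remaining case, the set $J$ of rows that are not pure is nonempty and consists of soft rows. Choose $(i,k)$ to minimize $\mu_{jl}/\sigma_l^2$ over $j\in J$ and all $l$. Let $\varrho$ be the minimum, and put $b:=b(a_{ik})$ and $p:=p_{ik}$.

By Lemma 5(4), $b(a_{jl})\le Cb$ for all $j\in J$ and all $l$. Consequently $b^2\ge c/n$, and every $\delta_j$ with $j\in J$ is at most $\delta:=Cb^2/\sqrt{B_0}$. Moreover,
$$\lambda_i^2Z_i\,p=a_{ik}^2\mu_{ik},\qquad\lambda_i^2Z_i(1-p)=\sum_{l\ne k}a_{il}^2\mu_{il}\ge B_i-a_{ik}^2\nu_{ik}\ge B_0/2 .$$
Thus $p$, $1-p$ and $\delta$ are moderate, and
$$\frac{p\,\nu_{ik}}{(1-p)\mu_{ik}}\le\frac{Cb^2}{B_0}\le\delta.\tag{14}$$

No row is pure at $k$, since column $k$ of $P$ would otherwise sum to at least $1+p/2+\diamond$. Let $J':=J\setminus\{i\}$. Comparing the sums of column $k$ and row $i$, and using (12), we find
$$\sum_{j\in J'}P_{jk}=(1+O(\delta))(1-p),\qquad\sum_{j\in J'}p_{jk}=(1+O(\delta))(1-p).\tag{15}$$

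Put $H:=\nu_{ik}/Z_i$ and $\beta:=H/(1-p)$. Define
$$E_i:=e_k,\qquad E_j:=-\beta W_{jk}\,w_i\quad(j\in J'),$$
with the other rows zero. Since $y_j^\top w_i=0$ for $j\ne i$, the double sum in (10) equals
$$-2\beta\sum_{j\in J'}P_{jk}=-2H(1+O(\delta)).$$
By (7), we may take $H_i=(1+\delta)H$ and
$$H_j=(1+\delta)\,\beta^2\,\frac{p_{jk}}{\mu_{jk}}\sum_l\nu_{jl}W_{il}^2\qquad(j\in J').$$

The choice of $(i,k)$ gives $\nu_{jl}\le\sigma_l^2\le\mu_{il}/\varrho$, which we use for $l\ne k$, and $\mu_{jk}\ge\mu_{ik}$. For $l=k$ we use $\nu_{jk}\le\mu_{jk}$. Hence
$$\frac1{\mu_{jk}}\sum_l\nu_{jl}W_{il}^2\le\frac{Z_i}{\mu_{ik}}\Big(\frac{1-p}\varrho+p\Big).$$
Summing over $J'$ and applying (15) yields
$$\sum_{j\in J'}H_j\le(1+C\delta)\,H\Big(\frac{\nu_{ik}}{\varrho\,\mu_{ik}}+\frac{p\,\nu_{ik}}{(1-p)\mu_{ik}}\Big).$$
The first fraction is exactly $\Gamma_k(a_{ik})$, and the second is bounded by (14). The right side of (10) is therefore at most
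$$H\big(\Gamma_k(a_{ik})-1+C\delta\big)+\diamond\le-Hb^2\big(c-C/\sqrt{B_0}\big)+\diamond .$$
For large $B_0$, this is at most minus a moderate number, as required. ∎

*Proof of Theorem 1.* Work on the event of Lemma 4, and let $W$ be the normalization of $X^\top A$. Take $\eta:=c\varepsilon$. For a small enough $c$ and a large enough exponent in the theorem, $\operatorname{err}(X)>\varepsilon$ rules out alternative 1 of Proposition 10.

If $W$ is not $\eta$-stationary, Lemma 9 gives $G_W(F)\le-c\varepsilon^2/\sqrt n$ for some $\|F\|\le\varepsilon$. Otherwise, one of $G_W(\pm\varepsilon F_0)$ is at most $-\rho\varepsilon^2/2$. Both bounds are below $-2\varepsilon^3$, and the error in (5) is at most $\varepsilon^3$. ∎

## 6 Convergence Analysis of the Direct Search

*Proof of Theorem 2.* The bound on the number of evaluations is immediate from Algorithm 1. Work on the event of Lemma 4, and scale $A$ to have operator norm one.

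For $\|x\|_\infty=1$ we have $(n\kappa)^{-C}\le R(x)\le n^C$. By Hadamard's inequality,
$$f(I)-\inf f\le Cn\log(n\kappa).\tag{16}$$
If the columns of $X$ lie on the surface of the cube and $f(X)\le f(I)+1$, then $|\det X|\ge(n\kappa)^{-Cn}$, and hence $\|X^{-1}\|\le(n\kappa)^{Cn}$. Rounding to the prescribed mesh therefore changes $f$ by at most $\varepsilon^{51}$. Together with (5), this shows that Algorithm 1 observes $G:=G_W$, up to an additive constant, with error at most $\varepsilon^{50}$.

By (4), $|\bar G-G|\le Cn^2\omega$. Each further differentiation of $\bar G$ can be placed on a uniform density at the cost of a factor $1/\omega$. The second and third derivatives of $\bar G$ thus have norms at most $\varepsilon^{-11}$ and $\varepsilon^{-21}$.

Suppose that $\operatorname{err}(X)>\varepsilon$, take $\eta=c\varepsilon$ as above, and let $\|F\|\le\varepsilon^4$. If $W$ is $\eta$-stationary, Proposition 10 gives $\partial_{F_0}^2\bar G(F)\le-\rho\le-3\varepsilon$. Otherwise, Lemma 9 provides $F_1$ with $\|F_1\|\le\varepsilon^2$ and
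$$-c\varepsilon^3/\sqrt n\ \ge\ \bar G(F_1)-\bar G(F)\ \ge\ -2\varepsilon^2\|\nabla\bar G(F)\|-Cn\varepsilon^4,$$
where the second inequality uses the convexity in (4). Then $\|\nabla\bar G(F)\|\ge2\varepsilon^2$. So at every point of the ball $\|F\|\le\varepsilon^4$, the function $\Psi:=\bar G+\varepsilon\|\cdot\|^2$ has either a gradient of norm at least $\varepsilon^2$ or a Hessian eigenvalue at most $-\varepsilon$.

Put $\Delta:=\varepsilon^{23}$. In either case, the quadratic Taylor model of $\Psi$ decreases by at least $\varepsilon\Delta^2/2$ within distance $\Delta$. Its remainder there is at most $\varepsilon^2\Delta^2$.

The difference quotients are bounded by $\varepsilon^{-11}$, and evaluation errors bias them by at most $\varepsilon^{30}$. By Hoeffding's inequality and a union bound, with probability at least $1/2$ all derivative estimates in this search step are accurate to $\varepsilon^{26}$. Up to its constant term, each estimated model is then within $\varepsilon^2\Delta^2$ of the Taylor model. Each inner step thus decreases $\Psi$ by at least
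$$\varepsilon\Delta^2/2-4\varepsilon^2\Delta^2\ge\varepsilon^{48}.$$

Since $\Psi$ varies by less than one on the ball, the loop ends with $\|F\|>\varepsilon^4$ and $\Psi(F)\le\Psi(0)$. This gives $\bar G(F)\le\bar G(0)-\varepsilon^9$. After accounting for smoothing and evaluation errors, the search decreases $f$ by at least $\varepsilon^{10}$.

Every iteration with $\operatorname{err}(X_k)>\varepsilon$ therefore has conditional expected decrease at least $\varepsilon^{10}/2$, and no iteration increases $f$. The theorem follows from (16). ∎

## 7 The Role of the Hypotheses

### 7.1 Examples

Let $\kappa_4$ denote the fourth cumulant. Taylor's formula and the gamma limit in Lemma 5 give
$$\Gamma(a)=1+\frac{\kappa_4}{6\sigma^2}a^2+O(a^4),\qquad\Gamma(\infty)=\sigma^2(\gamma+1).$$
Positive kurtosis thus falls under Theorem 3. So does a nearly uniform law with edge exponent $\gamma=3$, although its kurtosis is negative.

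**Proposition 11.** *The densities proportional to $(1-u^2)^\gamma$, $\gamma>-1$, and the triangular density are admissible.*

*Proof.* For the first family, the inequality $\Gamma<1$ is a Bessel-ratio bound of the kind proved by Amos (1974). We verify it directly. Put $D:=2\gamma+3$. Then $\sigma^2=1/D$, $\kappa_4=-6/(D^2(D+2))$ and $\Gamma(\infty)<1/2$.

Integration by parts gives $\nu=1-a^2\mu^2-(D-1)\mu$. The function $Q:=D\mu^2-\nu$ is positive for small $a>0$. At a positive zero of $Q$, we would have $a^2\mu^2=(1-D\mu)(1+\mu)$ and, using $a\mu'=\nu-\mu$,
$$aQ'=(D+1)\,\mu\,(1-D\mu)>0.$$
This is impossible at the first such zero. Hence $Q>0$, that is, $\Gamma<1$. For the triangular law, $\Gamma(a)$ is the value for the uniform law at $a/2$. ∎

### 7.2 Mixing local minima when the inequality fails

The construction uses Hadamard matrices and two-entry matrices built on projective planes. Matrices of the latter kind were used by Banica et al. (2012) as local maximizers of the $\ell_1$ norm on the orthogonal group.

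*Proof of Theorem 3.* We distinguish two cases.

- **Case A: $\nu(a_0)>\mu(a_0)$ for some $a_0>0$.** Let $n$ be a power of two, let $W$ be a Hadamard matrix, and put $m:=n$.
- **Case B: $\nu\le\mu$ everywhere.** Choose $a_0>0$ with $\Gamma(a_0)>1$, so that $\mu(a_0)<\sigma^2$. Let $L$ be the line–point incidence matrix of a projective plane of prime order $q$. Put $n:=q^2+q+1$, $m:=q+1$, and $W:=(1+\beta)L-\beta\mathbf 1\mathbf 1^\top$, where $0<\beta\le1/q$ will be chosen below.

Each row has $m$ *large* entries $\pm1$. Its remaining, *small*, entries have bounded sum of squares. Write $\bar\mu:=\mu(a_0)$ and $\bar\nu:=\nu(a_0)$. Take
$$T:=\big\lceil\exp\big(mK(a_0)/(1-\theta_0)\big)\big\rceil,$$
so that $\log(1/\alpha)=(1+o(1))\,mK(a_0)$ as $n\to\infty$.

Consider any $w$ within $\ell_1$-distance $1/n$ of a row. Since $K$ increases to infinity, (6) shows first that $\lambda$ is bounded, and then that $mK(\lambda)=\log(1/\alpha)+O(\sqrt m)$. Uniformly in $w$ and $\beta$, it follows that $\lambda\to a_0$, $B\to\infty$ and $Z\sim m\bar\mu$. The pair $(\mu_l,\nu_l)$ tends to $(\bar\mu,\bar\nu)$ at large entries and to $(\sigma^2,\sigma^2)$ at small ones.

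*Stationarity.* Let $g_i:=\nabla\log N(w_i)$. The matrix $W$ is stationary if $g_i^\top w_j=0$ for $i\ne j$. In Case A, symmetry gives $g_i=w_i/n$, so this holds.

In Case B, symmetry and (7) show that $g_i$ has a common value $g_*\sim1/m$ at the large entries and the value $-g_*\beta\varrho$ at the small ones. Here $\varrho$ is continuous in $\beta$ and tends uniformly to $\varrho_0:=\sigma^2/\bar\mu>1$. Two lines meet in one point, so
$$g_i^\top w_j/g_*=(1-q\beta)(1-q\beta\varrho)-q\beta^2\varrho\qquad(i\neq j).$$
By the intermediate value theorem, this vanishes for some $\beta$ with $q\beta\to1/\varrho_0$. Fix that value. The singular values of $W$ are $(1+\beta)\sqrt q$ and $q+1-q^2\beta\asymp q$. In both cases, therefore, $m\|W^{-1}\|_{\rm op}^2\to1$.

*Convexity.* To remove the row scalings, restrict to the space $\mathcal E$ of matrices $E$ such that $\sum_{l\text{ large}}W_{il}E_{il}=0$ for each $i$. Split $E=E'+E''$ according to the large and small positions. The quadratic form
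$$\mathcal B(E):=\operatorname{tr}((EW^{-1})^2)\big/\|W^{-1}\|_{\rm op}^2$$
satisfies $|\mathcal B(E)|\le\|E\|^2$.

Let $\tilde W\in W+\mathcal E$ be within distance $n^{-2}$ of $W$. For $E\in\mathcal E$, the sums $\sum_l\nu_l\tilde W_{il}E_{il}$ and the numbers $m\,\partial_{E_i}\log N(\tilde w_i)$ are $o(\sqrt m)\|E_i\|$. Hence (7) gives
$$m\,\partial_E^2\Phi(\tilde W)\ge\frac{\bar\nu}{\bar\mu}\|E'\|^2+\frac{\sigma^2}{\bar\mu}\|E''\|^2+\mathcal B(E)-o(1)\|E\|^2.\tag{17}$$
In Case A, $E''=0$ and $\bar\nu>\bar\mu$, so the right side is at least $c\|E\|^2$.

In Case B, the columns of $W^{-1}$ are the $g_i$, and $E'\mathbf 1=0$. Thus $E'W^{-1}=g_*(1+\beta\varrho)E'L^\top$. Since two lines meet in one point,
$$\operatorname{tr}((E'L^\top)^2)=\sum_l\Big(\sum_iE'_{il}\Big)^2-\|E'\|^2,$$
and so $\mathcal B(E')\ge-O(1/m)\|E'\|^2$.

Because $\Gamma(a_0)>1$, we can choose $z$ with $\bar\mu/\sigma^2<z<\bar\nu/\bar\mu\le1$. The identity
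$$z\,\mathcal B(E)=\tfrac{1+z}2\,\mathcal B(zE'+E'')-\tfrac{1-z}2\,\mathcal B(zE'-E'')+z(1-z^2)\,\mathcal B(E')$$
gives $\mathcal B(E)\ge-z\|E'\|^2-z^{-1}\|E''\|^2-o(1)\|E\|^2$. The right side of (17) is again at least $c\|E\|^2$.

*Passage to the sample.* We have shown that $\Phi$ is $(c/n)$-strongly convex on the ball of radius $n^{-2}$ in $W+\mathcal E$, with its minimum at the center. By Lemma 4, the sample contrast differs from $\Phi$ by a constant plus $O(e^{-c\sqrt n})$. Any minimizer $X^\top A$ of the sample contrast on this ball thus lies in the inner half of the ball.

Since $\|W\|_{\rm op}=O(\sqrt n)$, every $X[F]^\top A$ with $\|F\|\le n^{-3}$ lies in the ball after its rows are rescaled. Therefore $f(X[F])\ge f(X)$. In each row of $X^\top A$, the two largest moduli are $1+o(1)$, so $\operatorname{err}(X)\ge1/2-o(1)$. ∎

### 7.3 The orthogonality constraint

The descent directions of Section 5 need not keep the outputs uncorrelated. This freedom cannot be given up, even for independent sources and the exact range.

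**Proposition 12.** *For seven independent sources with a common regular law, the exact range contrast restricted to uncorrelated outputs has a mixing local minimum, which is strict up to scaling.*

*Proof.* After scaling, the problem is to minimize $\sum_i\log\|w_i\|_1$ over orthogonal $W$. Let $U$ be the orthogonal circulant matrix with first row $\frac12(-1,1,1,0,1,0,0)$. For an orthogonal $W=U+E$ near $U$,
$$\|w_i\|_1=2-\|E_i\|^2+\sum_{l:\,U_{il}=0}|E_{il}|.$$
It therefore suffices to show that no nonzero tangent vector at $U$ has the form $E_{il}=U_{il}V_{il}$.

Work with indices modulo $7$. For $d\in\{1,2,4\}$, rows $i$ and $i+d$ overlap exactly in columns $i+d$ and $i+2d$, and these columns overlap exactly in those rows. Linearizing the orthogonality of the two rows and of the two columns gives
$$V_{i,i+d}=V_{i+d,i+2d},\qquad V_{i,i+2d}=V_{i+d,i+d}.$$
These relations make $V$ constant on the support of $U$. The row norms force the constant to be zero. ∎

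## 8 Conclusion

For symmetric sources with power-law edges, one inequality for the cumulant generating function decides, apart from borderline cases, whether the averaged quasi-range contrast is discriminant at polynomial sample size and inverse-polynomial resolution. When it holds with a margin, an instance of SMADS separates the sources at polynomial expected cost, even if they are strongly correlated at low amplitude.

The results do not cover asymmetric or discrete sources, or dependence that persists in the extremes. Theorem 2 relies on our search step, whose exponents are far from practical. It makes no claim about the cheaper instance of SMADS used in the experiments of Selvan et al. (2013).

## References

D. E. Amos. Computation of modified Bessel functions and their ratios. *Mathematics of Computation*, 28, 1974.

S. Arora, R. Ge, A. Moitra, and S. Sachdeva. Provable ICA with unknown Gaussian noise, and implications for Gaussian mixtures and autoencoders. arXiv:1206.5349, 2012.

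C. Audet, P.-Y. Bouchet, and L. Bourdin. Convergence towards a local minimum by direct search methods with a covering step. arXiv:2401.07097, 2024.

C. Audet and J. E. Dennis, Jr. Mesh adaptive direct search algorithms for constrained optimization. *SIAM Journal on Optimization*, 17, 2006.

B. Awerbuch and R. Kleinberg. Online linear optimization and adaptive routing. *Journal of Computer and System Sciences*, 74, 2008.

T. Banica, I. Nechita, and K. Życzkowski. Almost Hadamard matrices: general theory and examples. arXiv:1202.2025, 2012.

D. Bertsimas, G. J. Lauprete, and A. Samarov. Shortfall as a risk measure: properties, optimization and applications. *Journal of Economic Dynamics and Control*, 28, 2004.

A. Bonami. Étude des coefficients de Fourier des fonctions de $L^p(G)$. *Annales de l'Institut Fourier*, 20, 1970.

A. R. Conn and S. Le Digabel. Use of quadratic models with mesh-adaptive direct search for constrained black box optimization. *Optimization Methods and Software*, 28, 2013.

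S. Cruces. Bounded component analysis of linear mixtures: a criterion of minimum convex perimeter. *IEEE Transactions on Signal Processing*, 58, 2010.

H. E. Daniels. Saddlepoint approximations in statistics. *Annals of Mathematical Statistics*, 25, 1954.

N. Delfosse and P. Loubaton. Adaptive blind separation of independent sources: a deflation approach. *Signal Processing*, 45, 1995.

A. T. Erdogan. A class of bounded component analysis algorithms for the separation of both independent and dependent sources. *IEEE Transactions on Signal Processing*, 61, 2013.

A. Frieze, M. Jerrum, and R. Kannan. Learning linear transformations. In *Proceedings of FOCS*, 1996.

R. Ge, F. Huang, C. Jin, and Y. Yuan. Escaping from saddle points: online stochastic gradient for tensor decomposition. In *Proceedings of COLT*, 2015.

C. Jin, L. T. Liu, R. Ge, and M. I. Jordan. On the local minima of the empirical risk. In *Advances in Neural Information Processing Systems*, 2018.

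F. Laplante, C. Ambroise, and P. Humbert. Contrast-free ICA and causal inference via Wasserstein distances to the Gaussian. arXiv:2607.12832, 2026.

A. Palmieri, F. Rinaldi, and S. Shashaani. Extrapolation-based direct search for nonsmooth stochastic zeroth-order optimization. arXiv:2607.29408, 2026.

D.-T. Pham. Blind separation of instantaneous mixture of sources based on order statistics. *IEEE Transactions on Signal Processing*, 48, 2000.

D.-T. Pham and F. Vrins. Discriminacy of the minimum range approach to blind separation of bounded sources. In *Proceedings of ESANN*, pages 377–382, 2006.

R. T. Rockafellar and S. Uryasev. Optimization of conditional value-at-risk. *Journal of Risk*, 2, 2000.

S. E. Selvan, P. B. Borckmans, A. Chattopadhyay, and P.-A. Absil. Spherical mesh adaptive direct search for separating quasi-uncorrelated sources by range-based independent component analysis. *Neural Computation*, 25, 2013.

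C. Stein. *Approximate Computation of Expectations*. Institute of Mathematical Statistics, 1986.

G. Tatli and A. T. Erdogan. Polytopic matrix factorization: determinant maximization based criterion and identifiability. *IEEE Transactions on Signal Processing*, 69, 2021.

F. Vrins, J. A. Lee, and M. Verleysen. A minimum-range approach to blind extraction of bounded sources. *IEEE Transactions on Neural Networks*, 18, 2007.
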